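# Modular Vision-language Alignment without Full Support: An Exact Identification Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A caption describes only part of an image. SmartCLIP [1] models this with a random mask on the latent concepts and shows that masked alignment identifies unions and intersections of masks. That theorem requires every mask to occur with every value of the concepts, and its authors leave weaker conditions as an open problem.

We give a necessary and sufficient condition that allows the mask to depend on the image arbitrarily. Call a set of latent coordinates a *bundle* of a concept if, on some open set of values of those coordinates, every caption that mentions the concept mentions them all. A block is identifiable exactly when it contains all bundles of its concepts. In particular, an intersection can be identifiable although no image ever receives both masks, and two masks per image can disentangle any number of concepts. A quantitative form of the criterion gives a finite-sample error bound that is nearly linear in the alignment loss for sufficiently smooth encoders.

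## 1. Introduction

CLIP [2] matches a whole image representation to each caption, even when the caption omits most of the image. Xie et al. [1] instead match only the coordinates selected by a learned mask. Their Theorem 4.3 states that this recovers each union and each intersection of the true masks, up to an invertible map.

Their main assumption is that every pair of a latent value and a mask has positive density. However, what a caption mentions depends on what the image looks like: a prominent pen is described, and a barely visible one is not. Some images may admit only one kind of caption. The Limitation paragraph of [1] raises this issue and asks for conditions that use all the pairing information.

It is natural to expect that two masks can be intersected only on images where both occur. We show that this is false. A differentiable encoder carries constraints from one region of images to another, and we determine exactly when these constraints identify a block.

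The contributions are the following.

i. We characterize the identifiable blocks under arbitrary dependence between masks and latents (Theorem 4.4). When the criterion fails, no method can identify the block, even if it is given the true masks.

ii. We obtain all blocks of [1] under weaker support conditions (Corollary 4.5). We also show that two masks per image suffice for $d$ concepts, whereas full support needs at least $\log_2 d$ (Corollary 4.6).

iii. We extend the guarantee to approximate alignment on finite data, with no restriction on the mask network (Theorem 5.2). Examples show that differentiability is needed and that an exactly linear bound is impossible (Proposition 5.3).

## 2. Related Work

**Vision-language models.** We use the generative model and the objective of SmartCLIP [1], the closest earlier work. MoVA [3] extends its union and intersection guarantee to video and keeps a full joint support condition.

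**Latent variable identification.** Paired views identify their shared content under positive-density assumptions [4, 5]. Yao et al. [6] treat many views, each with a fixed set of latents, and give rules for combining identified blocks. Union and intersection rules appear earlier in Shu et al. [7]. Locatello et al. [8] allow the shared set to be unknown. Zheng et al. [9] derive set-theoretic guarantees from the dependency structure between latents and observations.

Two works allow visibility to depend on the latent state. Xu et al. [10] do so for linear mixing. Gao and Sick [11] characterize the ambiguity of a dynamical model with known projections, a full view and conditionally Gaussian innovations. Here the generators are nonlinear, the masks are unobserved and the latent law is nonparametric.

We borrow several ideas. Passing from a local Jacobian pattern to a global one by connectedness follows [12, 13]. The lattice of tight sets in Appendix A is the classical structure behind the Dulmage–Mendelsohn decomposition [14]. Conditions on marginal supports have been used for supervised compositional generalization [15].

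## 3. Problem Formulation

**Notations.** Write $[n]=\{1,\dots,n\}$. For an index set $S$, let $x_S$ be the subvector, $\mathcal X_S$ the projection of a set $\mathcal X$, and $\mathbf 1_S$ the indicator vector. The submatrix of $J$ with rows $A$ and columns $S$ is $J_{A,S}$, and $J_A$ denotes the rows $A$. We use $|\cdot|$ for both cardinality and Lebesgue measure.

A *box* is a product of open intervals, possibly unbounded. A *slice* of $\mathcal X$ is a set $\{x\in\mathcal X:x_S=v\}$, where $S=\emptyset$ gives $\mathcal X$ itself. An open set is *slice-connected* if all its slices are connected. Open convex sets are examples.

**Data-generating processes.** Let $x=(z_{\rm I},\epsilon_{\rm I})\in\mathcal X\subset\mathbb R^n$ collect the concepts $z_{\rm I}=x_{[d]}$ and the image nuisance. The text nuisance $\eta$ lies in an open set $\mathcal E\subset\mathbb R^q$, with $q\ge0$. The mask is a random set $M\subset[d]$, and $\mathcal M$ is the family of its values of positive probability. As in [1], the image and caption are

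$$
\mathbf i=g_{\rm I}(x),\qquad \mathbf t=g_{\rm T}(z_{\rm T},\eta),\qquad z_{\rm T}=\mathbf 1_M\odot z_{\rm I}. \tag{1}
$$

Only $(\mathbf i,\mathbf t)$ is observed.

**Goals.** For an arbitrary conditional law of $M$ given $(x,\eta)$, we want to

a. decide which blocks $x_B$, $B\subset[d]$, are recovered by masked alignment;

b. bound the recovery error when alignment is approximate and the data are finite.

**Examples.** Our running example has $n=d=3$ and $q=0$, with concepts "bear", "pen" and "chair". Let $x$ be uniform on $(0,1)^3$, and put

$$
M=\begin{cases}\{1,2\}&\text{if }\sin 2\pi(x_2-x_3)>0,\\ \{1,3\}&\text{otherwise.}\end{cases} \tag{2}
$$

Every caption mentions the bear and one other object, and the image decides which. No image has both masks. Restricting the data to a product of a set of images and a set of masks, as suggested in [1], therefore leaves nothing to intersect.

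## 4. Identification Theory

A model consists of encoders $f_{\rm I},f_{\rm T}$ with values in $\mathbb R^{\hat d}$ and a measurable mask function $\hat M(\mathbf t)\subset[\hat d]$. The width is any fixed integer with $d\le\hat d\le n$. Put

$$
h=f_{\rm I}\circ g_{\rm I},\qquad F_K(x,\eta)=f_{\rm T}\big(g_{\rm T}(\mathbf 1_K\odot z_{\rm I},\eta)\big)\quad(K\in\mathcal M).
$$

**Definition 4.1 (Block-wise Identifiability).** A model *identifies* $x_B$ if $h_{\hat B}(x)=\phi(x_B)$ on $\mathcal X$ for some $\hat B\subset[\hat d]$ and some injective $\phi$. The block is *identifiable* if every optimum of (3) below identifies it.

**The learning objective.** A model is *admissible* if it has two properties.

- **(E1)** The map $h$ consists of the first $\hat d$ coordinates of a $C^1$ diffeomorphism $H$ from $\mathcal X$ onto a slice-connected set $\hat{\mathcal X}\subset\mathbb R^n$.
- **(E2)** Each $F_K$ is $C^1$ on $\mathcal X\times\mathcal E$, and its Jacobian has rank at least $|K|$ everywhere.

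Over admissible models, the objective of [1] is

$$
\text{minimize }\ \mathbb E|\hat M(\mathbf t)|\quad\text{among the minimizers of}\quad L_{\rm align}=\mathbb E\big\|\mathbf 1_{\hat M(\mathbf t)}\odot f_{\rm I}(\mathbf i)-f_{\rm T}(\mathbf t)\big\|. \tag{3}
$$

**Condition 4.2 (Standing Conditions).**

i. [Generators] The maps $g_{\rm I}$ and $g_{\rm T}$ are diffeomorphisms onto their images.

ii. [Continuous latents] The set $\mathcal X$ is a box, and $(x,\eta)$ has a Lebesgue density.

**Discussion.** Nothing is assumed about the conditional law of the mask. The images on which a given mask occurs may form any measurable set. The learner need not know $\mathcal M$, its size or the exact value of $d$.

Admissibility spells out the encoder invertibility assumed in [1], which we read as including a smooth inverse. If the text encoder together with $q$ nuisance outputs is invertible in this sense, it has rank $|K|+q$ on captions with mask $K$. Deleting those $q$ outputs gives (E2).

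The shapes of $\mathcal X$ and $\hat{\mathcal X}$ are left implicit in [1]. Appendix C shows that some assumption on shape is needed even under full support.

**Definition 4.3 (Bundles).** Let $k\in[d]$ and $k\in S\subset[n]$. The set $S$ is a *bundle of $k$* if there is a nonempty open $V\subset\mathcal X_S$ such that

$$
\mathbb P\big(x_S\in V,\ k\in M,\ S\not\subset M\big)=0. \tag{4}
$$

A set $B\subset[d]$ is *bundle-closed* if it contains every bundle of every $k\in B$.

Thus $S$ is not a bundle of $k$ exactly when $x_S$ has full support among the pairs whose caption mentions $k$ and omits part of $S$. The coordinates outside $S$ play no role in this test.

**Theorem 4.4 (Exact Identification Criterion).** *Assume (1) and Condition 4.2, and let $B\subset[d]$. Then $x_B$ is identifiable if and only if $B$ is bundle-closed. More precisely:*

*(a) If $B$ is bundle-closed, every optimum has a unique set $\hat B$ of size $|B|$ such that $h_{\hat B}=\phi(x_B)$, with $\phi$ a $C^1$ diffeomorphism onto its image. The map $B\mapsto\hat B$ preserves unions and intersections, and*

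$$
|\hat B\cap\hat M|=|B\cap M|\quad\text{almost surely.} \tag{5}
$$

*(b) If $B$ is not bundle-closed, there is a second process satisfying (1) and Condition 4.2 that produces the same $(\mathbf i,\mathbf t,M)$ almost surely. Its latent vector is $\Phi(x)$ for a $C^\infty$ diffeomorphism $\Phi$ of $\mathcal X$, and no set of coordinates of $\Phi(x)$ is an injective function of $x_B$. Its inverse generators give an optimum of (3).*

The proof is in Appendix A.

**Concept preservation.** By (5), the learned mask selects all of $\hat B$ exactly when the caption mentions all of $B$. In that case the text encoder also outputs $\phi(x_B)$ on $\hat B$. The next corollary recovers every block of [1] under weaker support conditions.

**Corollary 4.5 (Marginal Support Suffices).** *Suppose that*

1. *for all $K,K'\in\mathcal M\setminus\{[n]\}$, the vector $x_{K'}$ has full support given $M=K$;*
2. *for every $k$, the vector $x$ has full support given the event $\{k\in M,\ M\ne[n]\}$, whenever this event has positive probability.*

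*Then a proper subset of $[n]$ contained in $[d]$ indexes an identifiable block if and only if it is a union of intersections of masks.*

*Proof.* Let $\Gamma_k$ be the intersection of the masks containing $k$, or $[n]$ if there are none. Every $S$ with $k\in S\subset\Gamma_k$ is a bundle of $k$.

Now let $k\in S\not\subset\Gamma_k$. Some mask $K$ contains $k$ but not $S$, so $K\ne[n]$. If $S$ lies in a mask $K'\ne[n]$, assumption 1 rules out (4). Otherwise no mask other than $[n]$ contains $S$, and assumption 2 rules out (4). Hence $B$ is bundle-closed exactly when $B=\bigcup_{k\in B}\Gamma_k$. ∎

Both assumptions hold when $x$ has full support given each mask. This is the setting of [1], whose proof also lets the nuisance vary freely.

**Concept disentanglement.** Consider (2). Given any $(x_1,x_2)$, the pen is omitted with probability $1/2$, so $\{1,2\}$ is not a bundle of concept $1$. The same holds for $\{1,3\}$. The set $\{1,2,3\}$ is not a bundle of $1$ either, because every caption mentions the bear and omits something.

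The bear is therefore identifiable. Neither mask is identifiable on the whole cube, since $\{1,2,3\}$ is a bundle of both $2$ and $3$. So the bear cannot be obtained by applying an intersection rule to globally identified masks.

**Corollary 4.6 (Two Masks per Image).** *Let $d\ge2$, and let $x$ have a positive density on $\mathcal X=\mathbb R^n$. There is a mask distribution under which every image has only two possible masks, these masks are disjoint, and each of $x_1,\dots,x_d$ is identifiable. If instead $M$ is a function of $x$ that is locally constant almost everywhere, some concept is not identifiable.*

*Proof.* For $1\le a\le\lceil\log_2d\rceil$, let $K_a$ be the set of $k\in[d]$ for which the $a$-th binary digit of $k-1$ is one. These are nonempty proper subsets of $[d]$, and they separate all pairs. Partition $\mathbb R$ into intervals $I_a$ of positive length. When $x_1+\dots+x_d\in I_a$, choose $K_a$ or $[d]\setminus K_a$ with equal probability.

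Let $k\in S\ne\{k\}$. If $S$ is not a proper subset of $[d]$, no mask contains it. Since $k$ is mentioned with probability $1/2$ at every image, (4) fails. Otherwise choose $l\in S\setminus\{k\}$ and an $a$ such that $K_a$ separates $k$ from $l$. For any value of $x_S$, a concept outside $S$ can move the sum into the interior of $I_a$. So (4) fails again.

For the last claim there are two cases. If $M=[d]$ almost surely, then $[d]$ is a bundle of every concept. Otherwise some $k$ is omitted throughout a nonempty open set, and $[n]$ is a bundle of $k$. ∎

Under full support, all $m=|\mathcal M|$ masks must be available at every image. Identifying every concept then requires the families $\{K\in\mathcal M:k\in K\}$ to be pairwise incomparable. By Sperner's theorem this forces $\binom m{\lfloor m/2\rfloor}\ge d$, an argument due to Spencer [16]. For $d=768$, full support needs twelve masks per image, whereas Corollary 4.6 needs two.

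**Theoretical contribution.** Theorem 4.4 replaces the sufficient support condition of [1] by an exact one. The new step is a persistence property of $C^1$ encoders: an inclusion-maximal pattern of entanglement involving a concept extends along entire slices. The captions therefore need to exclude that pattern only somewhere along each slice.

## 5. Modular Alignment from Finite Data

Training gives a small loss on finitely many pairs. To cover this case, we make the failure of (4) quantitative.

**Condition 5.1 (Quantitative Conditions).** Let $\mathcal X=(0,1)^n$ and $\mathcal E=(0,1)^q$. Fix $B\subset[d]$, an integer $r>n$, and constants $L\ge1$ and $0<\gamma\le1$.

i. [Bounded density] The density of $(x,\eta)$ is at most $L$.

ii. [Coverage] For all $k\in B$, all $S\ni k$ with $S\not\subset B$, and all open $V\subset\mathcal X_S$,

$$
\mathbb P(x_S\in V,\ k\in M,\ S\not\subset M)\ge\gamma|V|.
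$$

Call an admissible model *regular* if it satisfies the following.

- The set $\hat{\mathcal X}$ is a box.
- The coordinates of $H$ and of each $F_K$ are $C^r$, with all partial derivatives of orders $0,\dots,r$ bounded by $L$.
- Everywhere, $\|(DH)^{-1}\|\le L$, and $DF_K$ has at least $|K|$ singular values of size at least $1/L$.

The mask function remains arbitrary. Example (2) satisfies Condition 5.1 with $B=\{1\}$ and $\gamma=1/2$.

**Theorem 5.2 (Stable Identification).** *Under Conditions 4.2 and 5.1, there is a constant $C=C(n,q,r,L,\gamma)$ with the following property. Draw $N\ge2$ independent pairs, and let $0<\delta<1$. With probability at least $1-\delta$, for every $\varepsilon\ge0$ and every regular model with empirical alignment loss at most $\varepsilon$, there are a set $\hat B\subset[\hat d]$ of size $|B|$ and maps $\phi,\tilde\phi$ such that*

$$
\mathbb E\|h_{\hat B}-\phi(x_B)\|+\mathbb E\|x_B-\tilde\phi(h_{\hat B})\|\le C\varepsilon^{1-n/r}+C\left(\frac{\log(N/\delta)}N\right)^{\frac{r-n}{n+q}}. \tag{6}
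$$

*The expectations are over a fresh $x$. If the population loss is at most $\varepsilon>0$, then (6) holds without its last term.*

**Proposition 5.3 (The Role of Smoothness).** *Consider example (2) with $B=\{1\}$.*

*(a) Theorem 4.4(a) fails if $H$ is only required to be a piecewise smooth, bi-Lipschitz bijection of $\mathcal X$.*

*(b) For each $r>3$ there are $L,c>0$ such that, for all small $\varepsilon>0$, some regular model has population loss at most $\varepsilon$ while the left side of (6) is at least $c\,\varepsilon^{1-2/(r+1)}$ for every choice of $\hat B,\phi,\tilde\phi$.*

Thus a loss of order $1/r$ in the exponent is unavoidable. The proofs are in Appendices B and C.

## 6. Conclusion and Limitation

Masked alignment identifies exactly the bundle-closed blocks, however the masks depend on the images. This settles the support question raised in [1]. A quantitative form of the criterion gives stable recovery from finite data.

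**Limitation.** Like the theory in [1], ours assumes invertible encoders and concerns (3), not the contrastive loss used in practice. Necessity refers to the full smooth model class, so a restricted class may identify more. Identification is required on all of $\mathcal X$, and we do not characterize the subregions on which other blocks are recovered. The constants in (6) are not optimized, and we do not determine the best exponent between $1-n/r$ and $1-2/(r+1)$.

# Supplementary Material

## A. Proof for Theorem 4.4

Step 1 turns alignment into a constraint on the Jacobian, and Step 2 describes the structure of such constraints. Step 3 proves persistence along slices. Steps 4 and 5 prove parts (a) and (b).

Let $J=Dh$. Its rows are linearly independent by (E1). For $S\subset[n]$, define

$$
\Lambda_x(S)=\{j\in[\hat d]:J_{jl}(x)=0\text{ for all }l\notin S\}.
$$

Independence gives $|\Lambda_x(S)|\le|S|$. Call $S$ *tight at $x$* if equality holds.

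**Step 1: the true mask is tight.** The true model is

$$
h=x_{[\hat d]},\qquad f_{\rm T}=(z_{\rm T},0),\qquad \hat M=\operatorname{supp}z_{\rm T}.
$$

It is admissible and has zero alignment loss. Hence every optimum has zero loss.

Fix any admissible model with zero loss. For $K\in\mathcal M$ and $A\subset[\hat d]$, put

$$
R^{K,A}=\mathbf 1_A\odot h-F_K .
$$

The points where a scalar $C^1$ function vanishes and its gradient does not form a hypersurface, which is a null set. There are finitely many pairs $(K,A)$, and $(x,\eta)$ has a density. Therefore $DR^{K,A}(x,\eta)=0$ almost surely on the event $\{M=K,\hat M=A\}$.

At such a point, $DF_K=D(\mathbf 1_A\odot h)$ has rank $|A|$, so (E2) gives $|A|\ge|K|$. Also, $F_K$ does not depend on $x_l$ for $l\notin K$, so $A\subset\Lambda_x(K)$. It follows that almost surely

$$
M\text{ is tight at }x\qquad\text{and}\qquad\hat M=\Lambda_x(M). \tag{7}
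$$

In particular $|\hat M|=|M|$ almost surely. Thus every admissible model with zero loss is an optimum.

**Step 2: tight sets form a lattice.** By definition,

$$
\Lambda_x(S\cap T)=\Lambda_x(S)\cap\Lambda_x(T),\qquad\Lambda_x(S\cup T)\supset\Lambda_x(S)\cup\Lambda_x(T).
$$

If $S$ and $T$ are tight at $x$, then

$$
|S|+|T|\le|\Lambda_x(S\cap T)|+|\Lambda_x(S\cup T)|\le|S\cap T|+|S\cup T|=|S|+|T|.
$$

So $S\cap T$ and $S\cup T$ are tight, and $\Lambda_x$ preserves both operations on tight sets.

The set of points where $S$ is tight is the union, over $A$ with $|A|=|S|$, of the sets $\{x:J_{A,S^c}(x)=0\}$. These finitely many sets are closed in $\mathcal X$. They are disjoint because $|\Lambda_x(S)|\le|S|$. Hence their union is closed, and $\Lambda_x(S)$ is locally constant on it.

For $k\in[d]$, let $c_k(x)$ be the intersection of all sets that contain $k$ and are tight at $x$. If there are none, put $c_k(x)=[n]$. Then $c_k(x)$ is tight or equals $[n]$.

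For each $l$, the set $\{x:l\in c_k(x)\}$ is open. Indeed, its complement consists of the points where some $T$ with $k\in T$ and $l\notin T$ is tight.

**Step 3: maximal entanglement persists along slices.** Let $S$ be inclusion-maximal among the sets $c_k(x)$, $x\in\mathcal X$. We claim that $S$ is a bundle of $k$.

By maximality,

$$
W:=\{x:c_k(x)=S\}=\{x:c_k(x)\supset S\},
$$

so $W$ is nonempty and open. We first show that

$$
W=\{x\in\mathcal X:x_S\in W_S\}. \tag{8}
$$

This is immediate if $S=[n]$. Otherwise $S$ is tight throughout $W$. Fix $x^0\in W$, and set

$$
A=\Lambda_{x^0}(S),\qquad\Sigma=\{x\in\mathcal X:x_S=x^0_S\},\qquad Y=\{x\in\Sigma:J_A(x)=J_A(x^0)\}.
$$

The set $Y$ contains $x^0$ and is closed in $\Sigma$.

Let $x\in Y$. The $|S|$ rows indexed by $A$ are supported in $S$, so $S$ is tight at $x$ and $\Lambda_x(S)=A$. For $T\subset S$, the set $\Lambda_x(T)$ lies in $A$ and is determined by $J_A(x)$. Thus the tight subsets of $S$ are the same at $x$ and at $x^0$. The smallest one containing $k$ is $S$, so $x\in W$.

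By Step 2, there is a small box around $x$, contained in $W$, on which $\Lambda_{x'}(S)=A$ for every $x'$. On this box $h_A$ depends only on the coordinates in $S$, and therefore so does $J_A$. The part of $\Sigma$ inside the box thus lies in $Y$.

So $Y$ is also open in $\Sigma$. Since $\Sigma$ is connected, $\Sigma=Y\subset W$. This proves (8).

Take $V=W_S$, which is open. Suppose that $x_S\in V$, that $k\in M$, and that (7) holds. Then $S=c_k(x)\subset M$, by (8) and the tightness of $M$. This is (4), and the claim follows.

**Step 4: sufficiency.** Let $B$ be bundle-closed. For $k\in B$, each $c_k(x)$ lies in a maximal set of the kind in Step 3. Hence $c_k(x)\subset B$.

If $B\ne[n]$, all these sets are tight, and so is their union $B$. If $B=[n]$, then $\hat d=n$ and $B$ is trivially tight. In both cases $B$ is tight everywhere. Since $\mathcal X$ is connected, $\hat B:=\Lambda_x(B)$ does not depend on $x$.

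Now $J_{\hat B,B^c}=0$ everywhere, and the slices of $\mathcal X$ are connected. So $h_{\hat B}=\phi(x_B)$ for a $C^1$ map $\phi$ whose Jacobian $J_{\hat B,B}$ is invertible. Every learned coordinate that is a function of $x_B$ belongs to $\hat B$, which gives uniqueness.

To prove injectivity, let $G=(DH)^{-1}$. For $j\in[n]\setminus\hat B$, the identity $(DH)G=I$ gives $J_{\hat B,B}G_{B,j}=0$, so $G_{B,j}=0$. Thus $(H^{-1})_B$ is locally constant on each slice of $\hat{\mathcal X}$ obtained by fixing the coordinates in $\hat B$. These slices are connected, so $h_{\hat B}$ determines $x_B$. Hence $\phi$ is a diffeomorphism onto its image.

Unions and intersections of bundle-closed sets are bundle-closed, and Step 2 shows that $B\mapsto\hat B$ preserves them. Finally, by (7), almost surely

$$
|\hat B\cap\hat M|=|\Lambda_x(B\cap M)|=|B\cap M|.
$$

This proves (a). The argument applies to any slice-connected $\mathcal X$.

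**Step 5: necessity.** Let $S$ be a bundle of some $k\in B$, and let $l\in S\setminus B$. Shrink the set $V$ in (4) so that no point of $V$ has a zero coordinate. Choose a nonzero $\psi\in C_c^\infty(V)$ with $|\partial_k\psi|\le1/2$, extended by zero. With $e_k$ the $k$-th basis vector, define

$$
\Phi(v)=v+\psi(v_S)e_k\qquad(v\in\mathbb R^n).
$$

On each line parallel to $e_k$, this map has derivative at least $1/2$. It is the identity when $v_k$ is outside a compact subset of the interval $\mathcal X_{\{k\}}$. Hence $\Phi$ is a diffeomorphism of $\mathbb R^n$ that maps $\mathcal X$ onto itself.

We claim that

$$
\Phi(\mathbf 1_M\odot x)=\mathbf 1_M\odot\Phi(x)\quad\text{almost surely.} \tag{9}
$$

If $S\subset M$, both sides equal $\mathbf 1_M\odot x+\psi(x_S)e_k$. If $S\not\subset M$, the left side equals $\mathbf 1_M\odot x$, because $\psi$ vanishes on the coordinate hyperplanes. The right side has the same value unless $k\in M$ and $x_S\in V$. That event is null by (4).

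The same two cases show that $\Phi$ maps each set $\mathbf 1_K\odot\mathcal X$ onto itself. Let $\Phi_{\rm T}$ be its restriction to $\mathbb R^d\times\{0\}$, viewed as a diffeomorphism of $\mathbb R^d$. Keep $M$ and $\eta$, and put

$$
\tilde x=\Phi(x),\qquad\tilde g_{\rm I}=g_{\rm I}\circ\Phi^{-1},\qquad\tilde g_{\rm T}(v,\eta)=g_{\rm T}(\Phi_{\rm T}^{-1}(v),\eta).
$$

This process satisfies Condition 4.2. By (9), it produces the same $(\mathbf i,\mathbf t,M)$ almost surely. Its true encoders are $h=\Phi_{[\hat d]}$ and $f_{\rm T}=(\Phi_{\rm T}(z_{\rm T}),0)$. They are admissible and have zero loss with $\hat M=\operatorname{supp}z_{\rm T}$, which equals $M$ almost surely. By Step 1, this model is an optimum.

Since $\psi$ is nonzero and compactly supported in $V$, the function $\Phi_k$ depends on $x_l$. The coordinates of $\Phi$ that are functions of $x_B$ are therefore exactly those in $B\setminus\{k\}$. They do not determine $x_k$. This proves (b). ∎

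## B. Proof for Theorem 5.2

Steps 1–3 bound derivatives on small cubes that carry enough data. Step 4 spreads these bounds along slices, and Step 5 selects the block.

The cases $B=\emptyset$ and $B=[n]$ are trivial, so we exclude them. In particular $n\ge2$. Put $y=(x,\eta)$ and $w=n+q$. All constants depend only on $(n,q,r,L,\gamma)$, and $\|\cdot\|_1$ is the Lebesgue $L^1$ norm. We use three standard facts.

**(F1) Relative Vapnik–Chervonenkis bounds [17, §5.1].** Let $\nu$ be the empirical law of $N\ge2$ independent samples, and fix a class of events of finite VC dimension. With probability at least $1-\delta$, every event $E$ in the class satisfies

$$
\nu(E)\le2\mathbb P(E)+\xi,\qquad\mathbb P(E)\le2\nu(E)+\xi,\qquad\xi=C_0\log(N/\delta)/N.
$$

Here $C_0$ depends only on the VC dimension.

**(F2) Remez inequality [18].** For a polynomial $P$ of degree at most $s$, a cube $Q\subset\mathbb R^w$, and a set $E\subset Q$ of positive measure,

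$$
\sup_Q|P|\le(4w|Q|/|E|)^s\sup_E|P|.
$$

**(F3) Poincaré inequality.** On a box with side lengths $s_a$, a $C^1$ function $u$ with mean $\bar u$ satisfies $\|u-\bar u\|_1\le\sum_as_a\|\partial_au\|_1$. For a subset $U$ of a unit cube, we have $|U||\bar u|\le\int_U|u|+\|u-\bar u\|_1$. Hence, if $|U|\ge\beta$,

$$
\|u\|_1\le\beta^{-1}\int_U|u|+(1+\beta^{-1})\sum_a\|\partial_au\|_1. \tag{10}
$$

**Step 1: choice of scale.** Apply (F1) to the events

$$
\{y\in Z,\ |P(y)|<1,\ M\in\mathcal N\},
$$

where $Z$ is a product of intervals, $P$ is a polynomial of degree less than $r$, and $\mathcal N\subset\mathcal M$. The VC dimension of this class is bounded in terms of $n,q,r$. The class does not depend on the model, and the rest of the proof is deterministic. For the population statement, take $\nu=\mathbb P$ and $\xi=0$.

Set

$$
\lambda=\gamma4^{-n}/8,\qquad\rho_0=\max\{\varepsilon^{1/r},(4\xi/\lambda)^{1/w}\}.
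$$

It suffices to bound the left side of (6) by $C\rho_0^{r-n}$. Since $h$ and $x$ are bounded, we may assume that $\rho_0$ is below a small constant.

Choose $\rho\in[\rho_0,2\rho_0]$ with $1/\rho$ an integer, and put $\Delta=\rho^{r-n}$. Partition $(0,1)^w$ into cubes $Q$ of side $\rho$. Then $\xi\le\lambda|Q|/4$.

Let $\ell_Q$ be the $\nu$-integral of the alignment error over $\{y\in Q\}$, and define $\kappa_Q=\rho^{-n}(\rho^r+\ell_Q/|Q|)$. Since $\sum_Q\ell_Q\le\varepsilon\le\rho^r$,

$$
\sum_Q\kappa_Q|Q|\le2\Delta. \tag{11}
$$

Call a triple $(Q,K,A)$ *heavy* if $\nu(y\in Q,\ M=K,\ \hat M=A)\ge\lambda|Q|$.

**Step 2: residuals on heavy triples.** For a heavy triple, we show that

$$
\|\partial^\alpha R^{K,A}\|\le C\kappa_Q\quad\text{on }Q,\text{ for }|\alpha|\le n. \tag{12}
$$

Let $R$ be one coordinate of $R^{K,A}$. Let $P$ be its Taylor polynomial of degree $r-1$ at the center of $Q$. Then $|\partial^\alpha(R-P)|\le C\rho^{r-|\alpha|}$ on $Q$, which settles the case $P=0$.

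Otherwise, by (F2), there is a constant $\tau>0$ such that the set

$$
E=\{y\in Q:|P(y)|<\tau\sup\nolimits_Q|P|\}
$$

has measure at most $\lambda|Q|/(8L)$. By (F1), $\nu(y\in E)\le\lambda|Q|/2$. So the heavy event has mass at least $\lambda|Q|/2$ outside $E$, and there the alignment error is at least $\tau\sup_Q|P|-C\rho^r$. Consequently

$$
\sup_Q|P|\le C(\rho^r+\ell_Q/|Q|).
$$

Rescaling and the equivalence of norms on polynomials of bounded degree give $\sup_Q|\partial^\alpha P|\le C\rho^{-|\alpha|}\sup_Q|P|$. This proves (12).

**Step 3: eliminating the learned mask.** In this appendix, let $J=DH$ and $G=J^{-1}$. Both have bounded derivatives up to order $r-1\ge n$.

Fix a heavy triple $(Q,K,A)$. Write $u\approx_p0$ if all derivatives of $u$ of orders $0,\dots,p$ are bounded by $C\kappa_Q$ on $Q$. For $k\in K$ and $l\in[n]\setminus K$, we claim that

$$
J_{jl}\approx_{n-1}0\quad(j\in A),\qquad G_{kj}\approx_{n-1}0\quad(j\in[n]\setminus A). \tag{13}
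$$

The first statement follows from (12), since $\partial_lF_K=0$. The second is trivial if $\kappa_Q$ exceeds a small constant, so assume it does not.

Every singular value of $J$ is at least $1/L$. The first statement therefore gives $\|J_{A,K}^\top v\|\ge\|v\|/(2L)$ for all $v$, and so $|A|\le|K|$. By (12), $DF_K$ is within $C\kappa_Q<1/L$ of a matrix of rank $|A|$, and so $|A|\ge|K|$. Thus $J_{A,K}$ is square with a bounded inverse. For $j\notin A$, the identity $JG=I$ gives

$$
G_{K,j}=-J_{A,K}^{-1}J_{A,K^c}G_{K^c,j}.
$$

The product rule now proves (13).

By (13), $G_{kj}J_{jl}\approx_{n-1}0$ for every $j\in[n]$. Moreover, since $\partial_lJ_{ia}=\partial_aJ_{il}$,

$$
\partial_lG_{kj}=-\sum_{i,a}G_{ki}\,(\partial_aJ_{il})\,G_{aj}\approx_{n-2}0.
$$

Here the first factor is small when $i\notin A$, and the second is small when $i\in A$. Hence, for every $j\in[n]$,

$$
\partial_l\psi\approx_{n-2}0\qquad\text{for }\psi\in\{G_{kj},\ G_{kj}H_j\}. \tag{14}
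$$

These two functions do not depend on $K$ or $A$.

**Step 4: propagation along slices.** Fix $k\in B$, $j\in[n]$, and one of the two functions $\psi$ in (14). Let $S\ni k$ with $S\not\subset B$.

Write $\psi_S$ for the mixed derivative of $\psi$ taken once in each variable of $S\setminus\{k\}$. Let $U_S$ be the union of the cubes that belong to a heavy triple with $k\in K$ and $S\not\subset K$.

On such a cube, $\psi_S$ is a derivative of order at most $n-2$ of $\partial_l\psi$, for some $l\in S\setminus K$. By (14) and (11),

$$
\int_{U_S}|\psi_S|\le C\Delta. \tag{15}
$$

Next, let $Z$ be the union of all cubes with a given projection onto the coordinates $S$. Coverage and (F1) give

$$
\nu(y\in Z,\ k\in M,\ S\not\subset M)\ge(\gamma|Z|-\xi)/2\ge\gamma|Z|/4.
$$

Triples that are not heavy contribute at most $4^n\lambda|Z|=\gamma|Z|/8$. Each cube has $\nu$-mass at most $3L|Q|$. Therefore

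$$
|U_S\cap Z|\ge\beta|Z|,\qquad\beta=\gamma/(24L).
$$

Since $U_S$ is a union of grid cubes, it fills at least a fraction $\beta$ of almost every slice $\{y:x_S=v\}$. If the slices are single points, this means that $U_S$ has full measure.

Apply (10) on these slices and integrate over $v$. The function $\psi$ does not depend on $\eta$, so (15) yields

$$
\|\psi_S\|_1\le C\Delta+C\sum_{a\in[n]\setminus S}\|\psi_{S\cup\{a\}}\|_1 .
$$

Downward induction from $S=[n]$ gives $\|\psi_S\|_1\le C\Delta$ for all these sets $S$.

Take $S=\{k,l\}$ with $l\notin B$, and use $G_{kj}J_{jl}=\partial_l(G_{kj}H_j)-H_j\partial_lG_{kj}$. We obtain

$$
\|G_{kj}J_{jl}\|_1\le C\Delta\qquad(k\in B,\ l\notin B,\ j\in[n]). \tag{16}
$$

An index $j>\hat d$ lies in no learned mask. So (13) and (11) give $\int_{U_{[n]}}|G_{kj}|\le C\Delta$. Since $G_{kj}$ does not depend on $\eta$, the slice bound for $S=[n]$ gives

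$$
\|G_{kj}\|_1\le C\Delta\qquad(k\in B,\ j>\hat d). \tag{17}
$$

**Step 5: selecting the block.** Put

$$
\mu_j=\sum_{k\in B}|G_{kj}|,\qquad\omega_j=\sum_{l\notin B}|J_{jl}|.
$$

The product $\mu_j\omega_j$ is $C$-Lipschitz, and its integral is at most $C\Delta$ by (16). Its supremum is therefore at most $C\Delta^{1/(n+1)}$. Also $1=(JG)_{jj}\le L(\mu_j+\omega_j)$. Hence

$$
\max(\mu_j,\omega_j)\ge\frac1{2L},\qquad\min(\mu_j,\omega_j)\le2L\mu_j\omega_j .
$$

For small $\Delta$, the difference $\mu_j-\omega_j$ never vanishes, so it has a constant sign on $\mathcal X$. Define $\hat B=\{j:\mu_j>\omega_j\}$. Then

$$
\|\omega_j\|_1\le C\Delta\quad(j\in\hat B),\qquad\|\mu_j\|_1\le C\Delta\quad(j\notin\hat B). \tag{18}
$$

For $j\in\hat B$ we have $\mu_j\ge1/(2L)$ everywhere, so (17) gives $\hat B\subset[\hat d]$. Furthermore,

$$
|B|=\sum_{j=1}^n\sum_{k\in B}J_{jk}G_{kj}.
$$

The inner sum is within $L\omega_j$ of $1$ and within $L\mu_j$ of $0$. So $|\hat B|=|B|$ when $\Delta$ is small.

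Let $\phi(x_B)$ be the Lebesgue average of $h_{\hat B}$ over $x_{B^c}$. By (F3) and the first part of (18),

$$
\|h_{\hat B}-\phi(x_B)\|_1\le C\Delta.
$$

On the box $\hat{\mathcal X}$, whose sides are at most $2L$, let $\tilde\phi$ be the average of $(H^{-1})_B$ over the coordinates outside $\hat B$. The quantity $|\det J|$ is bounded above and below by positive constants. So (F3), a change of variables and the second part of (18) give

$$
\|x_B-\tilde\phi(h_{\hat B})\|_1\le C\Delta.
$$

The density of $x$ is at most $L$, and (6) follows. ∎

## C. Proof for Proposition 5.3 and a Further Example

Put $s(v)=\sin4\pi v$ and $u=\sin2\pi(x_2-x_3)$. Then

$$
s(x_2)-s(x_3)=2u\cos2\pi(x_2+x_3).
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $-1$ and $1$ above $1$. For $0<\rho\le1$, define

$$
\psi_\rho=s(x_3)+2u\,\chi(u/\rho)\cos2\pi(x_2+x_3).
$$

Define $\psi_0$ by replacing $u\chi(u/\rho)$ with $\max(u,0)$. Then $\psi_0$ is Lipschitz. It equals $s(x_2)$ when $M=\{1,2\}$ and $s(x_3)$ when $M=\{1,3\}$.

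Choose a nonzero $\zeta\in C_c^\infty(0,1)$ and a small $\theta>0$. Writing $v=z_{\rm T}$, take

$$
H(x)=x+\theta\zeta(x_1)\psi_\rho\,e_1,\qquad f_{\rm T}=v+\theta\zeta(v_1)\big(s(v_2)+s(v_3)\big)e_1,\qquad\hat M=M.
$$

Both maps change only the first coordinate, with derivative at least $1/2$ in that coordinate. So $H$ is a bijection of $\mathcal X$, and the text map is a diffeomorphism of $\mathbb R^3$. Since $s(0)=0$, the alignment error is $\theta|\zeta(x_1)|\,|\psi_\rho-\psi_0|$.

**Part (a).** For $\rho=0$, the loss is zero and the masks are the true ones. The map $H$ is piecewise smooth and bi-Lipschitz. None of its coordinates is a function of $x_1$ alone.

**Part (b).** For $\rho>0$, the derivatives of $\psi_\rho$ up to order $r$ are bounded by $C\rho^{1-r}$. Take $\theta=c_0\rho^{r-1}$ with $c_0$ small. The models are then regular, with $L$ independent of $\rho$.

We have $|\psi_\rho-\psi_0|\le2\rho\,\mathbf 1_{\{|u|<\rho\}}$ and $\mathbb P(|u|<\rho)\le C\rho$. The loss is therefore at most $C\rho^{r+1}$.

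As $\rho\to0$, the function $\psi_\rho$ converges uniformly to the nonconstant function $\psi_0$. So for small $\rho$ and every $\phi$,

$$
\mathbb E|h_1-\phi(x_1)|\ge\theta\|\zeta\|_1\inf_{b\in\mathbb R}\mathbb E|\psi_\rho-b|\ge c\rho^{r-1}.
$$

For $j=2,3$ we have $\mathbb E|h_j-\phi(x_1)|\ge1/4$. Choosing $\rho=(\varepsilon/C)^{1/(r+1)}$ proves (b). ∎

**Why the range is assumed slice-connected.** Let $n=d=4$, and let $x$ be uniform on $(1,2)^3\times(1,10)$. Choose the masks $\{1,3,4\}$ and $\{2,3,4\}$ independently of $x$, so that full support holds. Put

$$
H(x)=(x_1+x_4,\ x_2+x_4,\ x_3\cos x_4,\ x_3\sin x_4),\qquad F_K=\mathbf 1_K\odot H .
$$

The last two coordinates determine $x_3$, and they determine $x_4$ modulo $2\pi$. Either of the first two removes the remaining ambiguity. Both encoders are thus diffeomorphisms onto their images, and they align exactly with the true masks.

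However, the only learned coordinates that are functions of $(x_3,x_4)$ are the last two, and these are not injective in $(x_3,x_4)$. The intersection of the two masks is not identified by this model.
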